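# Best possible constants in the perturbation theory of the truncated SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated singular value decomposition (TSVD) solution of a least squares problem is studied under perturbations measured in the spectral norm. Suppose that the matrix and the perturbed matrix share a gap $(\beta,\alpha)$, $0<\beta<\alpha$, after their $k$th singular values. The best possible constants are then found for all three terms of Hansen's bound for the solution, and for the truncated pseudoinverse. The constant multiplying the solution norm changes its form at $\beta/\alpha=1/2$. A bound for the joint effect of the three terms is also given; it is sharp in a norm stronger than the Euclidean one, and sharp within a factor $5/4$ in the Euclidean norm. When only the unperturbed singular values and an error level $\varepsilon<\sigma_k$ are known, two of the three coefficients are determined exactly. The third is determined within a factor that is at most $\sqrt2$ and tends to 1 as $\varepsilon/\sigma_k\to0$, uniformly in the gap.

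**Key words:** truncated singular value decomposition, perturbation theory, best constants, pseudoinverse, numerical rank.

## 1. Introduction

The subject of this paper is the sensitivity of the TSVD solution to the linear least squares problem

$$\min\|b-Ax\|,\qquad A\in\mathbb R^{m\times n},\quad m\ge n. \tag{1}$$

An unsubscripted norm is always the 2-norm. Let $A_k$ be obtained from $A$ by retaining its $k$ largest singular values $\sigma_1\ge\dots\ge\sigma_k>0$. The TSVD solution is $x_k=A_k^+b$, and its residual is $r_k=b-Ax_k$. Tildes refer to the perturbed data $\tilde A=A+E$ and $\tilde b=b+e$, where $\|E\|\le\varepsilon$ and $\varepsilon>0$. Put

$$\Delta x=\tilde x_k-x_k,\qquad \eta=\varepsilon/\sigma_k,\qquad \omega_k=\sigma_{k+1}/\sigma_k .$$

The main result of Hansen [8, Theorem 3.4], written in absolute form, is that for $\eta<1-\omega_k$

$$\|\Delta x\|\le\Big(\frac{\eta}{1-\eta}+\frac{\eta}{1-\eta-\omega_k}\Big)\|x_k\|+\frac{\eta}{(1-\eta)(1-\eta-\omega_k)}\frac{\|r_k\|}{\sigma_k}+\frac1{1-\eta}\frac{\|e\|}{\sigma_k}. \tag{2}$$

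The aim here is to find the best constants in bounds of this kind. A perturbation changes $A$ within its dominant singular subspaces, and it also rotates these subspaces. In (2) each effect is charged with the full norm of $E$, although the two compete for it. Once this competition is accounted for, the first-order coefficient $1+1/(1-\omega_k)$ of $\eta\|x_k\|$ is replaced by an explicit optimal constant, which equals $1/(1-\omega_k)$ precisely when $\omega_k\ge1/2$. Throughout, optimality refers to the worst case over all dimensions and all matrices with the stated gap, and not to each individual matrix.

Section 2 fixes the notation. Section 3 gives sharp bounds for the pseudoinverse and the solution when $A$ and $\tilde A$ have a common gap, and Section 4 evaluates the resulting constants. In Section 5 the common gap is dropped, and (2) is improved using only the quantities that appear in it. The extremal examples for Section 3 are constructed in the Appendix.

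The closest earlier work, besides [8], is that of Wedin [11,12], who obtained the constant $(1+\sqrt5)/2$ for pseudoinverses of matrices of equal rank. For problems without truncation, Grcar [6] studied spectral condition numbers, and Zeng [13] gives the first-order constant $\sqrt2$ for minimum norm solutions. Fierro and Bunch [4] bounded truncated solutions in terms of subspace angles. Bergou, Gratton and Tshimanga [2] found the exact condition number of $x_k$ for given $A$ and $b$; their result is of first order and uses a Frobenius-type norm on the data. The bounds in [10] concern $A_k$ itself, and those in [9] concern the best low-rank approximation of $A^{-1}$, which retains the other end of the spectrum. None of these papers determines the best spectral-norm constants for $x_k$ or $A_k^+$ when $\sigma_{k+1}>0$.

## 2. Notation and basic relations

Partition the SVD as

$$A=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T,\qquad \Sigma_1=\operatorname{diag}(\sigma_1,\dots,\sigma_k),$$

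with $[U_1,U_2]$ and $[V_1,V_2]$ orthogonal, and likewise for $\tilde A$. By convention $\sigma_{n+1}=0$. If the $k$th and $(k+1)$st singular values coincide, any SVD may be used. Define the contraction

$$C=-\varepsilon^{-1}\tilde U_1^TEV_1\in\mathbb R^{k\times k}.$$

Since $\tilde b=\tilde Ax_k-Ex_k+r_k+e$, the error splits as in [8]:

$$\tilde\Sigma_1\tilde V_1^T\Delta x=\varepsilon CV_1^Tx_k+\tilde U_1^T(r_k+e),\qquad \tilde V_2^T\Delta x=-\tilde V_2^Tx_k . \tag{3}$$

Here $x_k\in R(V_1)$ and $r_k\in R(U_2)$.

The two matrices are said to have a *common gap* if

$$\min(\sigma_k,\tilde\sigma_k)\ge\alpha>\beta\ge\max(\sigma_{k+1},\tilde\sigma_{k+1}). \tag{4}$$

This is the two-threshold notion of numerical rank of Golub, Klema and Stewart [5]. It places no restriction on $\|E\|$. If $2\varepsilon<\sigma_k-\sigma_{k+1}$, then (4) holds with $\alpha=\sigma_k-\varepsilon$ and $\beta=\sigma_{k+1}+\varepsilon$. Given $\alpha$ and $\beta$, put

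$$\omega=\beta/\alpha,\quad d=1-\omega^2,\quad \pi_j=d\,\omega^{2j-2}\ (j\ge1),\quad T=\alpha^2\Sigma_1^{-2},\quad \tilde T=\alpha^2\tilde\Sigma_1^{-2}.$$

The weights $\pi_j$ sum to 1. Under (4), the norm

$$\|y\|_\alpha=\big(\alpha^{-2}\|\tilde A_ky\|^2+\|\tilde V_2^Ty\|^2\big)^{1/2}$$

dominates both $\|y\|$ and $\|\tilde Ay\|/\alpha$.

For a square contraction $C$, let $D_C=(I-C^TC)^{1/2}$. The Halmos dilation [7]

$$W(C)=\begin{bmatrix}C&D_{C^T}\\ D_C&-C^T\end{bmatrix}$$

is an orthogonal matrix. Finally, for symmetric $Y$ with $0\le Y\le I$, define

$$h(C,Y,z)=d^{-1}\big[(z^TYz)^{1/2}+\omega\|D_CYz\|\big].$$

## 3. Perturbation theory for matrices with a common gap

The first result starts from the coupled Sylvester equations behind Wedin's $\sin\theta$ theorem [11], but it records how much of $E$ has been spent on the block $C$.

**Theorem 3.1.** *If $\sigma_k\ge\alpha>\beta\ge\tilde\sigma_{k+1}$, then for all $z\in\mathbb R^k$*

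$$\|\tilde V_2^TV_1z\|\le\frac\varepsilon\alpha\sum_{j\ge1}\pi_j\,h(C,T^j,z). \tag{5}$$

*If $\tilde\sigma_k\ge\alpha>\beta\ge\sigma_{k+1}$, then for all $p\in\mathbb R^k$*

$$\|U_2^T\tilde U_1p\|\le\frac\varepsilon\alpha\sum_{j\ge1}\pi_j\,h(C^T,\tilde T^j,p). \tag{6}$$

*Proof.* Put $\Theta=\tilde V_2^TV_1$, $\Theta'=\tilde U_2^TU_1$ and $B=\tilde\Sigma_2$. Then

$$F:=\tilde V_2^TE^TU_1=B^T\Theta'-\Theta\Sigma_1,\qquad G:=\tilde U_2^TEV_1=B\Theta-\Theta'\Sigma_1 .$$

Hence $F\Sigma_1+B^TG=B^TB\Theta-\Theta\Sigma_1^2$. Since $\|B\|\,\|\Sigma_1^{-1}\|\le\omega<1$, iteration gives

$$\Theta=-\sum_{j\ge1}(B^TB)^{j-1}\big(F\Sigma_1^{1-2j}+B^TG\Sigma_1^{-2j}\big),$$

and therefore

$$\|\Theta z\|\le\alpha^{-1}\sum_{j\ge1}\omega^{2j-2}\big(\varepsilon\|T^{j-1/2}z\|+\omega\|GT^jz\|\big).$$

Now $\|T^{j-1/2}z\|^2\le z^TT^jz$, because $0\le T\le I$. Also $\|Gy\|^2+\varepsilon^2\|Cy\|^2=\|EV_1y\|^2\le\varepsilon^2\|y\|^2$, so that $\|Gy\|\le\varepsilon\|D_Cy\|$. This proves (5). The argument does not use $m\ge n$, and applied to the pair $(\tilde A^T,A^T)$ it gives (6). □

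The next theorem gives the exact Lipschitz constant of the truncated pseudoinverse. Put $\nu=\omega/d$ and

$$L(\omega)=\max_{0\le u\le1}f(u),\qquad f(u)=\frac2d\sqrt{u(1-u)}+\sqrt{u^2+4\nu^2u(1-u)} . \tag{7}$$

**Theorem 3.2.** *Assume (4). Then*

$$\|\tilde A_k^+-A_k^+\|\le L(\omega)\,\varepsilon/\alpha^2 . \tag{8}$$

*For every $0<\beta<\alpha$, the constant $L(\omega)$ is the smallest possible.*

The proof majorizes a bilinear form by quadratic forms, in the manner of the factorization method for Schur multipliers; cf. [1].

*Proof.* Scale so that $\alpha=1$. The maximum $L$ in (7) is attained at some $u_0\in(0,1)$, since $f(0)=0$, $f(1)=1$ and $f(1/2)>1$. Put

$$\gamma=\Big(\frac{u_0}{u_0+4\nu^2(1-u_0)}\Big)^{1/2}\in(0,1],\qquad a=\frac{1+\gamma^2}{2\gamma}\ge1 . \tag{9}$$

By the arithmetic-geometric mean inequality, the concave function

$$au+2\gamma\nu^2(1-u)+\tfrac2d\sqrt{u(1-u)}$$

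majorizes $f$ and agrees with it at $u_0$. It is therefore stationary at $u_0$, and its maximum is $L$. Thus $L$ is the largest eigenvalue of $\begin{bmatrix}a&1/d\\1/d&2\gamma\nu^2\end{bmatrix}$. It follows that

$$\mu:=L-a>0,\qquad 2\gamma\nu^2+\frac1{\mu d^2}=L,\qquad L(1+d)\ge\Big(\frac12+\frac1d\Big)(1+d)\ge3 . \tag{10}$$

Let $b$ and $w$ be unit vectors and let $e=0$. Put $z=V_1^Tx_k$, $p=\tilde\Sigma_1^{-1}\tilde V_1^Tw$, $\rho=\|r_k\|$ and $\tau=\|\tilde V_2^Tw\|$. Then

$$z^TT^{-1}z+\rho^2=p^T\tilde T^{-1}p+\tau^2=1 . \tag{11}$$

By (3) and Theorem 3.1,

$$w^T\Delta x\le\varepsilon\sum_j\pi_jJ_j,\qquad J_j=p^TCz+\rho\,h(C^T,\tilde T^j,p)+\tau\,h(C,T^j,z). \tag{12}$$

Fix $j$, and put $p'=\tilde T^jp$ and $z'=T^jz$. Regard $p,p',z,z'$ as vectors in the first summand of $\mathbb R^k\oplus\mathbb R^k$, and write $[y,y']=y^TW(C)y'$. In the second summand choose $\hat r$ and $\hat w$, of norms $\nu\rho$ and $\nu\tau$, such that

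$$[p',\hat r]=\nu\rho\|D_{C^T}p'\|,\qquad [\hat w,z']=\nu\tau\|D_Cz'\| .$$

With $\lambda=2\gamma/(1+\gamma)$, expansion shows that

$$\begin{aligned}[p,z]+[p',\hat r]+[\hat w,z']={}&[p+\lambda\hat w,\ z+\lambda\hat r]\\&+[p'-\lambda p-\tfrac12\lambda^2\hat w,\ \hat r]+[\hat w,\ z'-\lambda z-\tfrac12\lambda^2\hat r].\end{aligned} \tag{13}$$

Bound the first term on the right by half the sum of the squared norms of its arguments. For the other two use $\|y\|\|y'\|\le\frac12(\|y\|^2/\kappa+\kappa\|y'\|^2)$, with $y'=\hat r$ or $\hat w$ and $\kappa=2\gamma/(1+\gamma)^2$. The two summands are orthogonal, and $\lambda^2+\lambda^4/(4\kappa)+\kappa=2\gamma$. Hence (13) is at most

$$\frac12\Big(\|p\|^2+\frac{\|p'-\lambda p\|^2}\kappa+\|z\|^2+\frac{\|z'-\lambda z\|^2}\kappa\Big)+\gamma\nu^2(\rho^2+\tau^2).$$

The remaining part of $J_j$ satisfies

$$\frac{\rho(p^Tp')^{1/2}+\tau(z^Tz')^{1/2}}d\le\frac\mu2(p^Tp'+z^Tz')+\frac{\rho^2+\tau^2}{2\mu d^2}.$$

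Adding these estimates and using (10) gives

$$2J_j\le p^T\varphi(\tilde T^j)p+z^T\varphi(T^j)z+L(\rho^2+\tau^2),\qquad \varphi(y)=1+\frac{(y-\lambda)^2}\kappa+\mu y . \tag{14}$$

The function $\varphi$ is convex, with $\varphi(1)=a+\mu=L$ and $\varphi(0)=1+2\gamma\le L(1+d)$. Thus $\varphi(y)\le L+Ld(1-y)$ on $[0,1]$. For $0<y\le1$ this yields

$$\sum_j\pi_j\varphi(y^j)\le L+Ld\,\frac{1-y}{1-\omega^2y}\le L(2-y)\le \frac Ly .$$

Applying this to the eigenvalues of $T$ and $\tilde T$, one obtains $w^T\Delta x\le\varepsilon L$ from (11), (12) and (14). This proves (8). Optimality is shown in the Appendix. □

As a special case, $L(0)=(1+\sqrt5)/2$ is Wedin's constant [12]. In general (7) gives $1/(1-\omega)\le L(\omega)\le1+1/(1-\omega)$, whereas the constant in [8, Theorem 3.2] is $3/(1-\omega)$ to first order.

The main result concerns the solution itself. For $\|q\|\le1$ put

$$g(q)=d^{-1}\big(1+\omega\sqrt{1-\|q\|^2}\big),$$

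and for $\xi,\rho,\delta\ge0$ define

$$\Phi_\omega(\xi,\rho,\delta)=\max_{Q,s,t}\left\|\begin{bmatrix}\xi\,t^TQs+\rho\,t_1\,g(q')+\delta\\ \xi\,s_1\,g(q)\end{bmatrix}\right\| . \tag{15}$$

Here $Q$ ranges over the $2\times2$ contractions, $q$ is the first column of $Q$, and $q'$ is its first row. The vectors $s,t\in\mathbb R^2$ are unit vectors with $s_1,t_1\ge0$. Thus (15) does not involve $m$, $n$ or $k$.

**Theorem 3.3.** *Assume (4). Then*

$$\|\Delta x\|\le\|\Delta x\|_\alpha\le\Phi_\omega\Big(\frac{\varepsilon\|x_k\|}\alpha,\ \frac{\varepsilon\|r_k\|}{\alpha^2},\ \frac{\|e\|}\alpha\Big)=:\Phi . \tag{16}$$

*Conversely, let $0<\beta<\alpha$, and prescribe $\|x_k\|$, $\|r_k\|$ and $\|e\|/\varepsilon$, not all zero. Each of the following holds along some sequence of $6\times6$ problems that satisfy (4), have the prescribed values, and have $\|E\|=\varepsilon\to0$:*

*(a) $\|\Delta x\|_\alpha/\Phi\to1$;*

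*(b) $\|\Delta x\|/\Phi\to1$, provided that $r_k=0$ or $x_k=0$;*

*(c) $\liminf\|\Delta x\|/\Phi\ge4/5$.*

*Proof.* Let $\xi,\rho,\delta$ be the three arguments in (16). Choose unit vectors $z$ and $p$ with $V_1^Tx_k=\|x_k\|z$ and $p^T\tilde\Sigma_1\tilde V_1^T\Delta x=\|\tilde A_k\Delta x\|$. Some term of a weighted mean is at least as large as the mean. By (3) and Theorem 3.1 there are therefore powers $Y=T^j$ and $Y'=\tilde T^i$ such that

$$\alpha^{-1}\|\tilde A_k\Delta x\|\le\xi\,p^TCz+\rho\,h(C^T,Y',p)+\delta,\qquad \|\tilde V_2^T\Delta x\|\le\xi\,h(C,Y,z). \tag{17}$$

The reduction to dimension two is a form of the standard dilation of $Y$ to a projection. Put

$$s_1=(z^TYz)^{1/2},\qquad s_2=(1-s_1^2)^{1/2},\qquad K=[K_1,K_2]=\big[\,Yz/s_1,\ (I-Y)z/s_2\,\big].$$

If a denominator vanishes, then so does its numerator, and that column is taken to be zero. Clearly $Ks=z$. By the Cauchy-Schwarz inequality,

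$$\|K^Ty\|^2\le y^TYy+y^T(I-Y)y=\|y\|^2,$$

so $K$ is a contraction. Construct $t$ and $K'$ from $Y'$ and $p$ in the same way, and put $Q=K'^TCK$. Then $\|Q\|\le1$ and $p^TCz=t^TQs$. Moreover,

$$\|D_CYz\|^2=s_1^2\big(\|K_1\|^2-\|CK_1\|^2\big)\le s_1^2\big(1-\|q\|^2\big).$$

Hence $h(C,Y,z)\le s_1g(q)$, and by symmetry $h(C^T,Y',p)\le t_1g(q')$. Substitution into (17) gives (16). Statements (a)-(c) are proved in the Appendix. □

## 4. The best constants for wide and narrow gaps

Theorem 3.3 determines the best bound that is linear in $\varepsilon\|x_k\|$, $\varepsilon\|r_k\|$ and $\|e\|$. Define

$$c(\omega)=\max_{0\le u\le1}\left\|\begin{bmatrix}\sqrt{1-u^2}&u\\ (1+\omega u)/(1-\omega^2)&0\end{bmatrix}\right\| . \tag{18}$$

**Theorem 4.1.** *Assume (4). Then*

$$\|\Delta x\|\le c(\omega)\,\frac{\varepsilon\|x_k\|}\alpha+\frac1{1-\omega}\,\frac{\varepsilon\|r_k\|}{\alpha^2}+\frac{\|e\|}\alpha . \tag{19}$$

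*For $0<\beta<\alpha$, none of the constants $c(\omega)$, $1/(1-\omega)$ and $1$ can be decreased, even if the other two are increased. Furthermore, $c(0)=\sqrt2$, and*

$$c(\omega)\ge\frac1{1-\omega},\quad\text{with equality if and only if }\ \omega\ge\tfrac12 . \tag{20}$$

*Proof.* The function $\Phi_\omega$ is a maximum of norms of linear maps, so it is homogeneous and subadditive. Clearly $\Phi_\omega(0,1,0)=1/(1-\omega)$ and $\Phi_\omega(0,0,1)=1$.

In $\Phi_\omega(1,0,0)$ one may take $t=(1,0)^T$, after multiplying $Q$ and $t$ from the left by an orthogonal matrix. Put $u=(1-Q_{11}^2)^{1/2}$ and $\ell(u)=(1+\omega u)/d$. Then

$$|t^TQs|\le\sqrt{1-u^2}\,|s_1|+u|s_2|,\qquad g(q)\le\ell(u).$$

Both are equalities when $s\ge0$ and $Q$ has the rows $(\sqrt{1-u^2},u)$ and $(0,0)$. Hence $\Phi_\omega(1,0,0)=c(\omega)$. Now (19) follows from (16), and its optimality follows from Theorem 3.3(b).

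The squared singular values of the matrix in (18) are the zeros of $\lambda^2-(1+\ell^2)\lambda+\ell^2u^2$. For $\omega=0$ this gives $c=\sqrt2$. Let $\omega>0$ and $\lambda_0=\ell(1)^2=(1-\omega)^{-2}$. The choice $u=1$ shows that $c^2\ge\lambda_0$. Since $\lambda_0\ge(1+\ell^2)/2$, equality holds if and only if

$$\ell(u)^2(\lambda_0-u^2)\le\lambda_0(\lambda_0-1)\qquad(0\le u\le1).$$

The two sides agree at $u=1$, and the left side is log-concave. The condition therefore says that its logarithmic derivative at $u=1$ is nonnegative:

$$\frac{\omega}{1+\omega}\ge\frac1{\lambda_0-1}=\frac{(1-\omega)^2}{\omega(2-\omega)} .$$

This is equivalent to $(2\omega-1)(1+\omega-\omega^2)\ge0$, which proves (20). □

Thus, for $\omega\ge1/2$, the first term of (19) is $\varepsilon\|x_k\|/(\alpha-\beta)$. A pure rotation of the singular subspaces is then the worst perturbation, and the extra term $\eta/(1-\eta)$ in (2) has no counterpart. Equality occurs for every $\varepsilon\le\alpha-\beta$: take $A=\operatorname{diag}(\alpha,\beta)$, $k=1$ and $b=(\alpha,0)^T$, and rotate the eigenvectors of $A$ through $\arcsin(\varepsilon/(\alpha-\beta))$.

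Table 1 compares the best constants with the first-order values of those in [8].

| $\omega$ | $c(\omega)$ | $1+\frac1{1-\omega}$ from (2) | $L(\omega)$ | $\frac3{1-\omega}$ from [8] |
|---|---|---|---|---|
| 0 | 1.41 | 2 | 1.62 | 3 |
| 0.25 | 1.51 | 2.33 | 1.72 | 4 |
| 0.5 | 2 | 3 | 2.19 | 6 |
| 0.75 | 4 | 5 | 4.07 | 12 |

*Table 1. Constants for the solution norm and for the pseudoinverse.*

## 5. Bounds in terms of the unperturbed singular values

Condition (4) is now dropped, and only $\eta\in(0,1)$ and $\omega_k\in[0,1]$ are given. Put $\zeta=1-\omega_k$. If $2\eta<\zeta$, define

$$\psi(v)=\Big(\frac{\eta^2-v^2}{\zeta(\zeta-2v)}\Big)^{1/2},\qquad R=\max_{0\le v\le\eta}\frac{\psi(v)}{1-v},\qquad S=\sin\Big(\frac12\arcsin\frac{2\eta}\zeta\Big).$$

If $2\eta\ge\zeta$, define $R=1/(1-\eta)$ and $S=1$. The quantity $S$ is the angle bound familiar from the $\sin2\theta$ theorem of Davis and Kahan [3]. The quantity $R$ reflects the competition between rotating a singular vector and decreasing its singular value. Finally, put

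$$X_1=\Big(S^2+\frac{\eta^2}{(1-\eta)^2}\Big)^{1/2},\qquad X_2=\frac{\eta\,c(\omega_k+\eta)}{1-\eta},\qquad X=\min(X_1,X_2),$$

where $X_2=\infty$ if $\eta\ge\zeta$.

**Theorem 5.1.** *Assume that $\|E\|\le\varepsilon<\sigma_k$. Then*

$$\|\Delta x\|\le X\|x_k\|+R\,\frac{\|r_k\|}{\sigma_k}+\frac1{1-\eta}\frac{\|e\|}{\sigma_k}. \tag{21}$$

*For every $\eta$ and $\omega_k$, the coefficients $R$ and $1/(1-\eta)$ are the smallest possible. The smallest possible coefficient $X^*(\eta,\omega_k)$ of $\|x_k\|$ satisfies $X^*\le X\le\sqrt2\,X^*$, and $X/X^*\to1$ as $\eta\to0$, uniformly for $\omega_k\in[0,1]$.*

*Proof.* Scale so that $\sigma_k=1$. Then $\tilde\sigma_k\ge1-\eta$. Consider first the function $\psi$, for $2\eta<\zeta$ and $0\le v\le\eta$. The number $\tau=\psi(v)$ satisfies $\tau^2<(\zeta/2+v)/(2\zeta)<1/2$ and

$$\eta^2=(1-\tau^2)v^2+\tau^2(\zeta-v)^2=(v-\zeta\tau^2)^2+\zeta^2\tau^2(1-\tau^2). \tag{22}$$

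Hence $\max\psi=S$, attained at $v=\zeta S^2\le\eta$.

Let

$$H=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad P=\operatorname{diag}(U_1U_1^T,\,V_1V_1^T).$$

These matrices commute. One has $\|Hy\|\ge\|y\|$ on the range of $P$, and $\|Hy\|\le\omega_k\|y\|$ on its null space. The corresponding matrix $\tilde H$ satisfies $\|\tilde H-H\|\le\eta$. It maps $\mathcal S=R(\tilde U_1)\oplus R(\tilde V_1)$ onto itself, with $\|\tilde Hy\|\ge(1-\eta)\|y\|$ there. For $l=0,1$ define

$$M_l=\max_{0\ne z\in\mathcal S}\frac{\|(I-P)z\|}{\|\tilde H^lz\|}.$$

Then $\|\tilde V_2^TV_1\|=\|V_2^T\tilde V_1\|\le M_0$ and $\|\tilde A_k^+U_2\|\le M_1$. The claim is that

$$M_0\le S,\qquad M_1\le R. \tag{23}$$

This is immediate if $2\eta\ge\zeta$, so let $2\eta<\zeta$. Take a unit maximizer $z$ for $M_l$, and write $\sigma z=\tilde Hy$ with a unit vector $y\in\mathcal S$ and $\sigma\ge1-\eta$. Then $\|\tilde Hz\|\ge y^T\tilde Hz=\sigma$. With $\tau=M_l\sigma^l$ it follows that

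$$\|(I-P)y\|\le\tau\le\|(I-P)z\|,\qquad \|Pz\|\le\sqrt{1-\tau^2}\le\|Py\| .$$

Put $v=\max(1-\sigma,0)\in[0,\eta]$. Splitting $\sigma z-Hy$ along $P$ and $I-P$ gives

$$\eta^2\ge\|\sigma z-Hy\|^2\ge(1-\tau^2)v^2+\tau^2(\zeta-v)^2=v^2+\tau^2\zeta(\zeta-2v).$$

Thus $\tau\le\psi(v)$ and $M_l\le\psi(v)/(1-v)^l$, which proves (23).

The last two terms of (21) now follow from (3). For $x_k=V_1z$ with $\|z\|=1$, the remaining part of $\Delta x$ has squared norm at most

$$\frac{\eta^2\|Cz\|^2}{(1-\eta)^2}+\|\tilde V_2^TV_1z\|^2 . \tag{24}$$

By (23) this is at most $X_1^2$. If $\eta<\zeta$, then (5) applies with $\alpha=1$ and $\beta=\omega_k+\eta$. Repeat the reduction in the proof of Theorem 3.3 with $t=(1,0)^T$ and $K'=[p,0]$, where $p$ is a unit vector with $p^TCz=\|Cz\|$. It bounds (24) by

$$\frac{\eta^2}{(1-\eta)^2}\big[(t^TQs)^2+s_1^2g(q)^2\big]\le X_2^2 .$$

This proves (21).

For the lower bounds, take $A=\operatorname{diag}(1,\omega_k)$ and $k=1$. In each example only one of $x_k$, $r_k$ and $e$ is nonzero.

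- Suppose that $2\eta<\zeta$. Let $\tau=\psi(v)$ and $y=(\sqrt{1-\tau^2},\tau)^T$. By (22), $\|(1-v)y-Ay\|=\eta$, so some $E$ equal to $\eta$ times a symmetric orthogonal matrix gives $\tilde Ay=(1-v)y$. Since $1-v>\omega_k+\eta\ge\tilde\sigma_2$, one has $\tilde A_1^+=yy^T/(1-v)$. The right-hand side $b=(0,1)^T$ gives $\|\Delta x\|=\psi(v)/(1-v)$, and $b=(1,0)^T$ gives $\|\Delta x\|\ge\psi(v)$.
- Suppose that $2\eta\ge\zeta$. Take $\tilde A=(1-\eta)I$, with leading singular vectors $(0,1)^T$. The same two right-hand sides give the errors $1/(1-\eta)$ and $1$.
- In either case, take $\tilde A=(1-\eta)A$. Then $b=0$, $e=(1,0)^T$ gives the error $1/(1-\eta)$, and $b=(1,0)^T$, $e=0$ gives the error $\eta/(1-\eta)$.

Hence the last two coefficients in (21) are optimal, and $X^*\ge\max\big(S,\eta/(1-\eta)\big)\ge X_1/\sqrt2$.

For the uniform limit it suffices, by compactness, to consider sequences with $\eta\to0$ and $\omega_k\to\omega$. If $\omega=1$, then $S/\eta\ge\min(1/\eta,1/\zeta)\to\infty$, so $X/X^*\le X_1/S\to1$. If $\omega<1$, then $X_2/\eta\to c(\omega)$ by continuity, while the Appendix shows that $\liminf X^*/\eta\ge c(\omega)$. □

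Wherever (2) applies, no coefficient of (21) exceeds its counterpart in (2), and the first is strictly smaller. This follows from $R\le S/(1-\eta)$ and $S\le\eta/(\zeta-\eta)$. The last inequality is clear for $2\eta\ge\zeta$. Otherwise, with $S=\sin\theta$, it reads $\cos\theta\,(1+\sin\theta)\ge1$, which holds for $0\le\theta\le\pi/4$.

## 6. Conclusion

For matrices with a common gap, the best constants in the perturbation bound for the TSVD solution are $c(\omega)$, $1/(1-\omega)$ and $1$, and the best constant for the truncated pseudoinverse is $L(\omega)$. The function $\Phi_\omega$ describes the interaction of the three error terms and is sharp in the norm $\|\cdot\|_\alpha$. Without a common gap, the optimal coefficients of $\|r_k\|$ and $\|e\|$ have been found at every error level below $\sigma_k$. Two quantities are bracketed but not determined exactly: the joint worst case in the Euclidean norm when $x_k$ and $r_k$ are both nonzero, and the coefficient $X^*$ at a fixed $\eta>0$.

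## Appendix: The extremal examples

Scale so that $\alpha=1$. Let $Q,s,t$ be admissible in (15). Since $Q$ may be replaced by $-Q$, assume that $t^TQs\ge0$. For $N\ge2$ and $k=4$, put

$$A=\operatorname{diag}(a_1,\dots,a_6)=\operatorname{diag}(1,N,1,N,\omega,\omega),\qquad \hat t=(0,0,t_1,t_2,0,0)^T,$$

$$x_k=\xi\,(s_1,s_2,0,0,0,0)^T,\qquad r_k=\rho\,(0,0,0,0,0,1)^T,\qquad b=Ax_k+r_k,\qquad e=\varepsilon\delta\,\hat t .$$

Choose unit vectors $u,v\in\mathbb R^2$ such that the first entries of $D_Qu$ and $D_{Q^T}v$ are $\sqrt{1-\|q\|^2}$ and $\sqrt{1-\|q'\|^2}$, respectively. Let $E=\varepsilon Z$, where $Z_{15}=Z_{63}=1$, the submatrix of $Z$ in rows $3,4,5$ and columns $1,2,6$ is

$$\begin{bmatrix}-Q&D_{Q^T}v\\ u^TD_Q&u^TQ^Tv\end{bmatrix},$$

and all other entries vanish. This submatrix is a compression of $W(-Q)$. The three blocks of $Z$ occupy disjoint rows and disjoint columns, so $\|Z\|=1$.

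Let $P^u$ and $P^v$ be the orthogonal projections onto $R(\tilde U_1)$ and $R(\tilde V_1)$. They are spectral projections of $\tilde A\tilde A^T$ and $\tilde A^T\tilde A$ for an isolated group of eigenvalues, and thus depend analytically on $\varepsilon$ and the $a_i$. First-order perturbation theory gives, for $i\le4<j$,

$$P^u_{ij}=\varepsilon\,\frac{a_iZ_{ji}+\omega Z_{ij}}{a_i^2-\omega^2}+O(\varepsilon^2),\qquad P^v_{ji}=\varepsilon\,\frac{a_iZ_{ij}+\omega Z_{ji}}{a_i^2-\omega^2}+O(\varepsilon^2).$$

For fixed $N$, the remainders are uniform for $\omega$ in compact subsets of $[0,1)$. By (3), $\tilde A_k\Delta x=P^u(-Ex_k+r_k+e)$ and $(I-P^v)\Delta x=-(I-P^v)x_k$. Therefore

$$\begin{aligned}\hat t^{\,T}\tilde A_k\Delta x&=\varepsilon\big[\xi\,t^TQs+\rho\,t_1g(q')+\delta+O(N^{-2})\big]+O(\varepsilon^2),\\ \big((I-P^v)\Delta x\big)_5&=\varepsilon\big[\xi\,s_1g(q)+O(N^{-2})\big]+O(\varepsilon^2).\end{aligned} \tag{A1}$$

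Let $\varepsilon\to0$ and then $N\to\infty$. The lower limit of $\|\Delta x\|_\alpha/\varepsilon$ is at least the norm of the vector in (15). If $t=(1,0)^T$, the same is true of $\|\Delta x\|/\varepsilon$, because $P^v\Delta x=A_k^+\tilde A_k\Delta x+O(\varepsilon^2)$ and $a_3=1$.

For $\omega>0$, condition (4) is secured by replacing the diagonal entries $1$ and $\omega$ of $A$ with $1+\varepsilon$ and $\omega-\varepsilon$, while keeping $x_k$ and $r_k$. This changes (A1) only by $O(\varepsilon^2)$.

*Theorem 3.3.* A maximizer of (15) gives (a). If $\rho=0$, a maximizer with $t=(1,0)^T$ is obtained by multiplying $Q$ and $t$ from the left by an orthogonal matrix. If $\xi=0$, then $Q=0$, $t=(1,0)^T$ is a maximizer. This gives (b). For (c), take $s=t=(1,0)^T$ and $Q=\operatorname{diag}(4/5,0)$. Then

$$t^TQs=\frac45,\qquad g(q)=g(q')=\frac{1+3\omega/5}{1-\omega^2}\ge\frac45\cdot\frac1{1-\omega},$$

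whereas always $|t^TQs|\le1$ and $g\le1/(1-\omega)$.

*Theorem 3.2.* With $u_0$ and $\gamma$ as in (9), take $s=t=(1,0)^T$, $Q=\operatorname{diag}(\gamma,0)$, $\xi=\sqrt{u_0}$, $\rho=\sqrt{1-u_0}$ and $\delta=0$. Then $\|b\|\to1$. The inner product of the vector in (15) with the unit vector $(\xi,\rho)^T$ is

$$\gamma u_0+2\sqrt{u_0(1-u_0)}\,\big(1/d+\nu\sqrt{1-\gamma^2}\big)=f(u_0)=L(\omega).$$

Hence the constant in (8) cannot be decreased.

*Theorem 5.1.* Let $\omega_k\to\omega<1$ and $\varepsilon=\eta\to0$. Use $A=\operatorname{diag}(1,N,1,N,\omega_k,\omega_k)$, $\xi=1$, $\rho=\delta=0$, and a maximizer for $\Phi_\omega(1,0,0)$ with $t=(1,0)^T$. By (A1), $\liminf X^*/\eta\ge c(\omega)-O(N^{-2})$ for every $N$, as required. □

## References

1. A.B. Aleksandrov & V.V. Peller, *Operator Lipschitz functions*, Russian Math. Surveys 71 (2016), 605-702.
2. E.H. Bergou, S. Gratton & J. Tshimanga, *The exact condition number of the truncated singular value solution of a linear ill-posed problem*, SIAM J. Matrix Anal. Appl. 35 (2014), 1073-1085.
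3. C. Davis & W.M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal. 7 (1970), 1-46.
4. R.D. Fierro & J.R. Bunch, *Perturbation theory for orthogonal projection methods with applications to least squares and total least squares*, Linear Algebra Appl. 234 (1996), 71-96.
5. G.H. Golub, V. Klema & G.W. Stewart, *Rank degeneracy and least squares problems*, Technical Report TR-456, University of Maryland (1976).
6. J.F. Grcar, *Nuclear norms of rank 2 matrices for spectral condition numbers of full rank linear least squares solutions*, arXiv:1003.2733 (2010).
7. P.R. Halmos, *Normal dilations and extensions of operators*, Summa Brasil. Math. 2 (1950), 125-134.
8. P.C. Hansen, *The truncated SVD as a method for regularization*, Manuscript NA-86-36, Stanford University (1986); BIT 27 (1987), 534-553.
9. P. Tran & N.K. Vishnoi, *Perturbation bounds for low-rank inverse approximations under noise*, arXiv:2510.25571 (2025).
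10. T. Vu, E. Chunikhina & R. Raich, *Perturbation expansions and error bounds for the truncated singular value decomposition*, arXiv:2009.07542 (2020).
11. P.-Å. Wedin, *Perturbation bounds in connection with singular value decomposition*, BIT 12 (1972), 99-111.
12. P.-Å. Wedin, *Perturbation theory for pseudo-inverses*, BIT 13 (1973), 217-232.
13. Z. Zeng, *On the sensitivity of singular and ill-conditioned linear systems*, arXiv:2102.09739 (2021).
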